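# The price of nested truncation levels in structure learning with regular vines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Networks may be learned by selecting a regular vine and then deciding where to truncate it. One vine must then serve for all truncation levels. The worst-case cost of this requirement is determined for Gaussian copulae whose correlation matrices have their eigenvalues in a fixed interval $[1/\kappa,\kappa]$, $\kappa>1$, when fit is measured by the expected log-likelihood gained over independence. It is shown that there are such copulae for which every vine, at some level $K\le L$, falls short of the best $K$-truncated vine by a factor of order $\log L$, whatever pair-copula families are used. A matching upper bound is obtained by an existence argument. If the vine may use $\lambda$ times as many trees as its competitor, the order becomes $1+\log L/\log(2\lambda)$. In comparison, the standard greedy algorithm can lose a factor arbitrarily close to $L$ in high dimensions. With no restriction on the eigenvalues and no extra trees, the unavoidable loss is unbounded already for five variables.

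*Keywords:* Bayesian Networks, regular vines, truncation, structure learning, chordal graph, lower bound

## 1. Introduction

A Bayesian Network (BN) describes a multivariate distribution through the conditional distribution of each variable given a few parents. Hobæk Haff et al. (2016) proposed to learn continuous BNs with regular vines (R-vines), which arrange bivariate copulae in a sequence of trees (Bedford and Cooke, 2002; Aas et al., 2009). A vine truncated after level $K$ gives a chordal graph, and thereby a BN with at most $K$ parents per variable. Their method grows the trees with the greedy algorithm of Dißmann et al. (2013), and stops when a further tree no longer improves the fit significantly (Brechmann et al., 2012).

The truncation level is unknown when the first trees are chosen, so the same vine has to serve for every level. This nesting appears as Condition 4 in Proposition 2 of Hobæk Haff et al. (2016). It is shared by any strategy that selects a vine before truncating it, including the top-down one of Kurowicka (2011). Hobæk Haff et al. (2016, Section 2) leave open what can be gained in theory by changing the objective that guides the selection. We study the worst-case form of this question, over all possible objectives.

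Most earlier theory concerns one level at a time. The best first tree is a maximum spanning tree (Chow and Liu, 1968). Srebro (2003) treats likelihood maximisation for a given treewidth, and we use his measure of fit, the gain over independence. Greedy trees need not be optimal for higher levels, which has motivated wider searches (Brechmann and Joe, 2015). The graphs that vines can represent have been characterised by Zhu and Kurowicka (2022) and Tran et al. (2024). We are not aware of earlier bounds on how well a single vine can do at all levels.

The closest results come from incremental optimisation. Under a growing cardinality constraint, Bernstein et al. (2018) show for a large class of objectives that one nested sequence of solutions is within a factor of about 2.618 of the optimum at every size. We borrow from that work the use of geometrically spaced scales and of power-law values in hard instances. Their algorithm takes unions of optimal solutions. This is not possible here, since the union of two vine graphs may have very large treewidth, and it turns out that no constant factor is attainable.

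In this paper, the *loss* of a vine is the largest ratio, over $K=1,\dots,L$, between the gain of the best $K$-truncated vine and its own gain at level $K$. For Gaussian copulae with eigenvalues in $[1/\kappa,\kappa]$, where $\kappa>1$ is fixed, we prove the following.

1. In sufficiently high dimensions, there are copulae for which every vine has loss at least $(\log L)/4$. The bound is not computational, and holds even when the distribution is known.
2. There is always a vine with loss $O(\kappa^3(1+\log L))$, in any dimension.
3. If the vine may use level $\lambda K$ against the best vine at level $K$, the exact order of the worst-case loss is $1+\log L/\log(2\lambda)$.
4. The worst-case loss of the greedy algorithm, over all dimensions, is of order $L$.

For this class, a better selection rule can thus reduce the loss from order $L$ to order $\log L$, and no further. We also show that for $\lambda=1$, no bound is possible if the eigenvalue restriction is dropped.

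Section 2 reviews truncated vines and reduces the problem to one on weighted graphs. The lower bounds are proved in Section 3 and the upper bound in Section 4. Section 5 contains two examples, and Section 6 concludes.

## 2. Truncated regular vines and their gain

An R-vine $\mathcal V$ on $[d]=\{1,\dots,d\}$ is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the variables, and those of $T_{k+1}$ are the edges of $T_k$. Two of these may be joined only if they share a node in $T_k$. The $k+1$ variables reachable from an edge of $T_k$ form its *constraint set*. The two that belong to only one of its end nodes form its *conditioned set*. Every pair of variables is the conditioned set of exactly one edge, and the index of the tree containing that edge is the *level* of the pair (Bedford and Cooke, 2002).

Let $G_K(\mathcal V)$ be the graph of the pairs of level at most $K$, which is complete for $K\ge d-1$. For $K\le d-1$, it is a $K$-tree whose maximal cliques are the constraint sets of $T_K$ (Hobæk Haff et al., 2016, Propositions 1 and 2). Here, a *$K$-tree* is a graph whose vertices can be ordered so that the first $K+1$ form a clique, and the earlier neighbours of each later vertex form a clique of size $K$. We write $\mathrm{pa}(v)$ for the earlier neighbours of $v$.

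We use three standard facts.

- Every spanning tree on $[d]$ is the first tree of some vine. Every constraint set of a vine is connected in its first tree.
- If $T_1$ is a path, the other trees are determined. In this *D-vine*, $G_K$ joins the variables at distance at most $K$ along the path.
- For any set of at most $K$ variables, there is a vine for which $G_K$ contains all pairs meeting the set, namely a *C-vine* with these variables as its first roots.

Let $\boldsymbol X$ have density $p$ with margins $p_v$. The *gain* of $\mathcal V$ at level $K$ is

$$J_K(\mathcal V)=\sum_{v=1}^d I(X_v;\boldsymbol X_{\mathrm{pa}(v)}),$$

where $I$ is mutual information and the parents are those of $G_K(\mathcal V)$. Every $K$-truncated vine density $f$ on $\mathcal V$, pruned or not and with any pair-copula families, factorises as $\prod_v f(x_v|\boldsymbol x_{\mathrm{pa}(v)})$. Gibbs' inequality, applied to each factor, gives

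$$\mathrm E\log\frac{f(\boldsymbol X)}{\prod_v p_v(X_v)}\le J_K(\mathcal V).$$

When $p$ has a Gaussian copula, equality is attained by the true margins and Gaussian pair-copulae with the true partial correlations. The gain is then the best expected log-likelihood per observation, relative to independence, that the structure allows. It depends only on the correlation matrix $R=(\rho_{uv})$ of the copula.

Put $J_K^*=\max_{\mathcal V}J_K(\mathcal V)$. For integers $1\le L\le d-1$ and $\lambda\ge1$, the *loss* of $\mathcal V$ is

$$\ell_{L,\lambda}(\mathcal V)=\max_{1\le K\le L}\frac{J_K^*}{J_{\lambda K}(\mathcal V)},$$

where a positive number divided by zero is infinite. The basic case is $\lambda=1$. For $\kappa>1$, let $\mathcal R_\kappa$ be the set of $d\times d$ correlation matrices, other than the identity, with eigenvalues in $[1/\kappa,\kappa]$. The *price of nesting* is

$$P_\kappa(d,L,\lambda)=\sup_{R\in\mathcal R_\kappa}\min_{\mathcal V}\ell_{L,\lambda}(\mathcal V).$$

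This quantity has a combinatorial counterpart. A *weight function* $w$ assigns non-negative numbers, not all zero, to the pairs of variables. Let $w(G)$ be the total weight of a graph or edge set $G$, and define

$$W(K)=\max_{\mathcal V}w(G_K(\mathcal V)),\qquad P(d,L,\lambda)=\sup_w\min_{\mathcal V}\max_{1\le K\le L}\frac{W(K)}{w(G_{\lambda K}(\mathcal V))}.$$

**Lemma 1.** *Let $R\in\mathcal R_\kappa$ and $w(uv)=\rho_{uv}^2$. Then, for all $\mathcal V$ and $K$,*

$$\frac{1}{2\kappa}\,w(G_K(\mathcal V))\le J_K(\mathcal V)\le\frac{\kappa^2}{2}\,w(G_K(\mathcal V)).\tag{1}$$

*Moreover, $P\le P_\kappa\le\kappa^3P$ for every $\kappa>1$.*

*Proof.* Let $\boldsymbol\rho$ be the vector of correlations between $v$ and its parents, and put $x=\boldsymbol\rho^{T}R_{\mathrm{pa}(v)}^{-1}\boldsymbol\rho$. Then $I(X_v;\boldsymbol X_{\mathrm{pa}(v)})=-\frac12\log(1-x)$. Principal submatrices of $R$ have eigenvalues in $[1/\kappa,\kappa]$, so $\|\boldsymbol\rho\|^2/\kappa\le x\le\kappa\|\boldsymbol\rho\|^2$. Further, $1-x$ is the variance of a linear combination of the normal scores with one coefficient equal to 1, so $1-x\ge1/\kappa$. Hence,

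$$x\le-\log(1-x)\le\frac{x}{1-x}\le\kappa x.$$

Summing over $v$ gives (1), and thus $P_\kappa\le\kappa^3P$.

Conversely, given any $w$, set $\rho_{uv}=\varepsilon\sqrt{w(uv)}$ for $u\ne v$. For every $\kappa'\in(1,\kappa]$, this matrix belongs to $\mathcal R_{\kappa'}$ when $\varepsilon$ is small. By (1), $P_\kappa\ge P/\kappa'^3$, and we let $\kappa'\to1$. □

## 3. From random D-vines to lower bounds

The hard instances are obtained by overlaying several D-vine graphs, each on its own random ordering of the variables. Those with a low truncation level get heavy edges, and those with a high level get light ones. The next lemma says that any vine has a single budget, which it must divide between these graphs in the same way at all levels.

**Lemma 2.** *Let $m,n,q,t$ be positive integers such that $d\ge t+2$ and*

$$(td)^d\left(\frac{e\,m\,t\,d}{n\,q}\right)^n<1.\tag{2}$$

*Let $K_1,\dots,K_m\in\{1,\dots,t\}$ and $a_1,\dots,a_m>0$. Then there are non-negative weights $w$ with the following properties.*

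1. *$W(K_i)\ge a_iK_i(d-qt)$ for $i=1,\dots,m$.*
2. *For every vine $\mathcal V$, there are integers $r_1,\dots,r_m\ge0$ with $\sum_i r_i<n$ such that*

$$w(G_K(\mathcal V))\le\sum_{i=1}^m a_ir_i\min(K,K_i),\qquad K=1,\dots,t.$$

*Proof.* Draw $m$ colourings $\chi_i:[d]\to[q]$, with all colours independent and uniform. Call a forest *$i$-monochromatic* if $\chi_i$ is constant on each of its components. A given forest with $s$ edges has this property with probability $q^{-s}$. For a graph $G$, let $r_i(G)$ be the largest number of edges in an $i$-monochromatic forest contained in $G$.

Fix a $t$-tree $G$ on $[d]$. If $\sum_ir_i(G)\ge n$, it contains forests $F_1,\dots,F_m$ with $\sum_i|F_i|=n$, where $F_i$ is $i$-monochromatic. As $G$ has at most $td$ edges, there are at most $\binom{mtd}{n}\le(emtd/n)^n$ tuples of forests of this total size. Each has the required colours with probability $q^{-n}$.

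The number of $t$-trees on $[d]$ is $\binom dt(t(d-t)+1)^{d-t-2}$ (Beineke and Pippert, 1969), which is at most $(td)^d$. By (2) and the union bound, we may fix the colourings so that $\sum_ir_i(G)<n$ for every $t$-tree $G$.

For each $i$, list the variables so that every colour class of $\chi_i$ is consecutive. Let $H_i$ join two variables if they have the same colour and are at most $K_i$ places apart in the list. Define $w(uv)$ as the sum of $a_i$ over all $i$ with $uv\in H_i$.

A class of size $s$ contains at least $\sum_{k=1}^{K_i}(s-k)\ge K_i(s-t)$ edges of $H_i$. Since $H_i$ is contained in the level-$K_i$ graph of the D-vine along the list, Property 1 follows.

For Property 2, put $r_i=r_i(G_t(\mathcal V))$ and $k=\min(K,K_i)$. The graph $G_K(\mathcal V)\cap H_i$ has an ordering in which each vertex has at most $k$ earlier neighbours. A component with $s$ vertices therefore has at most $k(s-1)$ edges. Spanning trees of the components form an $i$-monochromatic forest, and this forest lies in $G_t(\mathcal V)$ because the graphs are nested. Hence, $G_K(\mathcal V)\cap H_i$ has at most $kr_i$ edges. Multiplying by $a_i$ and summing completes the proof. □

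Using one graph for each level gives an explicit bound in high dimensions.

**Proposition 1.** *For every $L\ge1$ and $\kappa>1$,*

$$\liminf_{d\to\infty}P_\kappa(d,L,1)\ \ge\ S_L:=\sum_{K=1}^L\left(\sqrt K-\sqrt{K-1}\right)^2\ \ge\ \frac34+\frac14\log L.$$

*Proof.* Fix $\eta\in(0,1)$ and take

$$m=t=L,\qquad K_i=i,\qquad a_i=i^{-1/2},\qquad q=\lfloor\eta d/L\rfloor,\qquad n=\lceil(1+\eta)d\rceil.$$

For large $d$, the left side of (2) is at most $(Ld)^d(c/d)^{(1+\eta)d}$, where $c$ depends only on $L$ and $\eta$. This tends to zero, so Lemma 2 applies. In particular, $W(K)\ge(1-\eta)d\sqrt K$ for $K\le L$.

Let $b_K=\sqrt K-\sqrt{K-1}$ for $K\le L$, let $b_{L+1}=0$, and put $y_K=b_K-b_{K+1}>0$. Summation by parts gives, for $i\le L$,

$$\sum_{K=1}^Ly_K\min(K,i)=\sum_{K=1}^ib_K=\sqrt i,\qquad\sum_{K=1}^Ly_K\sqrt K=\sum_{K=1}^Lb_K^2=S_L.$$

Consequently, every vine satisfies

$$\sum_{K=1}^Ly_K\,w(G_K(\mathcal V))\le\sum_ir_i\le(1+\eta)d,\qquad\text{while}\qquad\sum_{K=1}^Ly_KW(K)\ge(1-\eta)dS_L.\tag{3}$$

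For some $K$, the ratio $W(K)/w(G_K(\mathcal V))$ is therefore at least $S_L(1-\eta)/(1+\eta)$. We now apply Lemma 1 and let $\eta\to0$. The last inequality of the proposition follows from $b_1=1$ and $b_K^2\ge1/(4K)$. □

For instance, $S_2\approx1.17$ and $S_{10}\approx1.57$. There is thus a Gaussian copula for which every vine obtains less than 64% of the attainable gain at one of its first ten levels. Each $H_i$ has degree at most $2L$, so the number $\varepsilon$ in the proof of Lemma 1 can be chosen independently of $d$. For fixed $L\ge2$, the log-likelihood lost per observation then grows linearly with $d$.

Spacing the levels geometrically gives a bound that holds in every dimension and allows extra trees.

**Proposition 2.** *For all $\kappa>1$, $1\le L\le d-1$ and $\lambda\ge1$,*

$$P_\kappa(d,L,\lambda)\ge\frac1{229}\left(1+\frac{\log L}{\log(2\lambda)}\right).$$

*Proof.* By Lemma 1, it suffices to bound $P$. A weight function supported on a single pair shows that $P\ge1$. Let $\beta=4\lambda$ and $m=\lfloor\log L/(6\log\beta)\rfloor$. We show that $P\ge m/18$, and may assume $m\ge1$. Take

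$$t=\beta^m,\qquad K_i=\beta^{i-1},\qquad a_i=2^i/K_i,\qquad q=\lfloor d/(2t)\rfloor,\qquad n=3d.$$

Then $t^6\le L<d$, $m\le t/4$ and $q\ge d/(4t)$. Thus, $emtd/(nq)\le t^3/d\le d^{-1/2}$, and the left side of (2) is at most $d^{7d/6-3d/2}<1$.

Lemma 2 gives $W(K_j)\ge2^jd/2$. Since $\lambda K_j\le t$, it also gives

$$w(G_{\lambda K_j}(\mathcal V))\le\sum_ir_i2^i\min(\lambda\beta^{j-i},1)\le2^j\sum_ir_i2^{-|i-j|},$$

where we used $\lambda\beta^{j-i}\le4^{j-i}$ for $i>j$. As $\sum_j2^{-|i-j|}\le3$, every vine satisfies

$$\sum_{j=1}^m\frac{w(G_{\lambda K_j}(\mathcal V))}{W(K_j)}\le\frac6d\sum_ir_i\le18.\tag{4}$$

Hence, $P\ge m/18$. Together with $P\ge1$, this yields

$$P\ge\frac{m+1}{19}\ge\frac{\log L}{114\log(4\lambda)}\ge\frac{\log L}{228\log(2\lambda)}.$$

Using $P\ge1$ once more gives the claim. □

The loss is not confined to one exceptional level. By (4), the weight ratio is at least $m/36$ at half or more of the levels $K_j$. Further, (3) and (4) are linear in the weights collected by the vine. Both propositions therefore remain valid for the expected gain of a random vine, for example one selected from a finite sample.

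The proofs also apply to any nested sequence of chordal graphs $G_1\subseteq G_2\subseteq\cdots$ in which $G_K$ has cliques of size at most $K+1$. Each such $G_K$ is contained in a $K$-tree, and (1) holds with the same proof. Replacing vines by forward selection among general decomposable models (Deshpande et al., 2001) therefore does not avoid the bounds.

## 4. Constructing one vine for all levels

We now show that the order in Proposition 2 is attained. The plan is to take optimal vines at a few levels, cut a piece from each, and merge the pieces into one vine.

The merging rests on a known characterisation. A graph is *strongly chordal* if it is chordal and every even cycle of length at least six has a chord between two vertices at odd distance along the cycle. This class is closed under induced subgraphs and disjoint unions. Zhu and Kurowicka (2022) proved that it consists exactly of the graphs of m-saturated vines; see also Tran et al. (2024, Theorem 1.5, Proposition 2.20, Lemma 2.22 and Corollary 6.11). We use their result in the following form.

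- **(A)** Every graph $G_K(\mathcal V)$ is strongly chordal.
- **(B)** For every strongly chordal graph $H$ on $[d]$, there is an R-vine in which each edge of $H$ has a constraint set that is a clique of $H$.

We also need two elementary bounds. For $1\le K\le d-1$ and $|B|\le K+1$,

$$W(K)\le K\,W(1),\qquad w(\{\text{pairs meeting }B\})\le2W(K).\tag{5}$$

For the first, note that a $K$-tree is a union of $K$ forests, the $k$th of which joins each vertex to its $k$th parent, if it has one. Each forest extends to a first tree. For the second, split $B$ into two sets of size at most $K$ and use a C-vine for each.

The first step is to cut a $K$-tree into pieces that interact only through small boundary sets.

**Lemma 3.** *Let $H$ be a $K$-tree with $w(H)>0$, let $N\ge2$, and put $\tau=w(H)/N$. There is a family of pieces $(F,B,U)$, where $F$ is a set of edges of $H$ and $B,U\subseteq[d]$, such that:*

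1. *$|B|\le K+1$, and each edge of $F$ has both ends in $B\cup U$.*
2. *The sets $F$ are pairwise disjoint, and so are the sets $U$.*
3. *$w(F)\ge\tau$, and $w(F)<2\tau$ whenever $U\ne\emptyset$.*
4. *The sets $F$ have total weight at least $w(H)/2$.*

*Proof.* Let $E_v$ be the set of edges between $v$ and $\mathrm{pa}(v)$. These sets partition the edges of $H$. Form a rooted tree $\mathcal T$ by making each vertex, except the first, a child of its last parent. Write $F(U)=\bigcup_{v\in U}E_v$, and call $w(F(U))$ the mass of $U$. Algorithm 1 applies the usual bottom-up partitioning of a weighted tree.

**Algorithm 1**

```
Input: The rooted tree T, the sets E_v and the threshold τ
for each v with w(E_v) ≥ τ do
    Record the piece (E_v, {v} ∪ pa(v), ∅), and then set E_v = ∅.
end for
while T has mass at least τ do
    Let u be a deepest node whose subtree has mass at least τ.
    if the proper descendants of u have mass below τ then
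        Let U be the subtree of u.
    else
        Form U from subtrees of children of u, adding
        one at a time until the mass is at least τ.
    end if
    Record the piece (F(U), {u} ∪ pa(u), U), and delete U from T.
end while
Output: The recorded pieces
```

Property 2 is immediate. In the second loop, single nodes and subtrees of children of $u$ have mass below $\tau$, which gives Property 3. The mass left at the end is below $\tau\le w(H)/2$, which gives Property 4.

Property 1 is clear for the pieces from the first loop. If $v$ is a child of $v'$, then $\mathrm{pa}(v)\subseteq\{v'\}\cup\mathrm{pa}(v')$, since $\mathrm{pa}(v)$ is a clique with last element $v'$. For $v\in U$, the nodes strictly between $v$ and $u$ belong to $U$. Iterating the inclusion along this path gives $\mathrm{pa}(v)\subseteq U\cup\{u\}\cup\mathrm{pa}(u)$, as required. □

Pieces from different vines may overlap. If they are drawn at random, the overlaps are small on average, but we need them to be small for all pieces at once. A union bound is too weak for this. We use instead a weighted form of the local lemma of Erdős and Lovász (1975). Its proof adapts the inductive counting of Rosenfeld (2020) and Wanless and Wood (2022), with indicators replaced by continuous penalties.

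**Lemma 4.** *Let $\xi_1,\dots,\xi_m$ be independent random variables with finite ranges. For $i\ne j$, let $\delta_{ij}=\delta_{ji}\ge0$ be a function of $(\xi_i,\xi_j)$. Assume that $\sum_{i\ne j}\mathrm E\,\delta_{ij}\le1/8$ for every $j$. Then, with positive probability, $\sum_{i\ne j}\delta_{ij}<1$ for all $j$.*

*Proof.* For $j\in S\subseteq[m]$, define

$$g_j(S)=\max\Big(0,\,1-\sum_{i\in S\setminus\{j\}}\delta_{ij}\Big),\qquad Y(S)=\prod_{j\in S}g_j(S),\qquad Z(S)=\mathrm E\,Y(S).$$

We prove by induction on $|S|$ that $Z(S')\ge Z(S)/2$ whenever $S'=S\cup\{k\}$ with $k\notin S$. For $S=\emptyset$, we have $Z(S')=Z(S)=1$.

The numbers $g_j(S)$ lie in $[0,1]$ and do not increase when $S$ grows. Also, $g_j(S')\ge g_j(S)-\delta_{jk}$. Put $Q=\prod_{j\in S}g_j(S')$. Changing the factors one at a time gives

$$Q\ge Y(S)-\sum_{j\in S}\delta_{jk}\prod_{l\in S\setminus\{j\}}g_l(S)\ge Y(S)-\sum_{j\in S}\delta_{jk}Y(S\setminus\{j\}).$$

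Moreover, $Y(S')\ge Q-\sum_{j\in S}\delta_{jk}Q$, and $Q\le Y(S\setminus\{j\})$ for each $j\in S$. Hence,

$$Y(S')\ge Y(S)-2\sum_{j\in S}\delta_{jk}Y(S\setminus\{j\}).$$

The variable $\delta_{jk}$ is independent of $Y(S\setminus\{j\})$, and $Z(S\setminus\{j\})\le2Z(S)$ by the induction hypothesis. Taking expectations, we obtain

$$Z(S')\ge Z(S)\Big(1-4\sum_{j\in S}\mathrm E\,\delta_{jk}\Big)\ge Z(S)/2.$$

It follows that $Z([m])>0$, which is the assertion. □

We can now build the vine.

**Proposition 3.** *There is an absolute constant $C$ such that, for all $\kappa>1$, $1\le L\le d-1$ and $\lambda\ge1$,*

$$P_\kappa(d,L,\lambda)\le C\kappa^3\left(1+\frac{\log L}{\log(2\lambda)}\right).$$

*Proof.* By Lemma 1, it suffices to treat an arbitrary weight function $w$.

*Choice of levels.* Let $k_1=1$. Given $k_j$, put $K_j=\min(\lambda k_j,L)$ and $W_j=W(K_j)$. Let $k_{j+1}$ be the least $K\le L$ with $W(K)>257W_j$. If there is none, stop and set $m=j$.

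For $j<m$, we have $W_{j+1}>257W_j$ and $k_{j+1}>K_j=\lambda k_j$. Thus, $257^{m-1}\le L$ by (5), and $\lambda^{m-1}\le L$. Since $\max(257,\lambda)\ge\sqrt{2\lambda}$,

$$m\le1+\frac{2\log L}{\log(2\lambda)}.\tag{6}$$

*Choice of pieces.* Let $H_j$ be the graph of a $K_j$-truncated vine with weight $W_j$, and apply Lemma 3 to it with $N=512m$. Independently for each $j$, draw a piece $\xi_j=(F_j,B_j,U_j)$ with probability proportional to the weight of its edge set. By Property 4, a piece with edge set $F$ has probability at most $2w(F)/W_j$. By Properties 2 and 3, any given variable lies in $U_j$ with probability at most $4/N$.

For $i<j$, define

$$\delta_{ij}=\delta_{ji}=\frac{2\,w(\{e\in F_j:e\text{ meets }B_i\cup U_i\})}{w(F_j)}.$$

The pieces of $H_j$ have disjoint edge sets, so

$$\mathrm E(\delta_{ij}\,|\,\xi_i)\le\frac4{W_j}\,w(\{e\in H_j:e\text{ meets }B_i\cup U_i\}).$$

The edges meeting $B_i$ have weight at most $2W_i$, by (5). Any given edge meets $U_i$ with probability at most $8/N$. Therefore,

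$$\mathrm E\,\delta_{ij}\le\frac{8W_i}{W_j}+\frac{32}N\le8\cdot257^{-(j-i)}+\frac1{16m}.$$

For each $j$, the sum over all other indices is at most $16/256+1/16=1/8$. By Lemma 4, we may fix the pieces so that $\sum_{i<j}\delta_{ij}<1$ for every $j$.

*Merging.* The sets

$$V_j=(B_j\cup U_j)\setminus\bigcup_{i<j}(B_i\cup U_i)$$

are pairwise disjoint. By the choice of pieces and Property 1, more than half the weight of $F_j$ is carried by edges inside $V_j$. The induced subgraph $H_j[V_j]$ thus has weight at least $W_j/(2N)$.

Let $H$ be the union of the graphs $H_j[V_j]$, with all remaining variables isolated. It is strongly chordal by (A). Let $\mathcal V$ be the vine given by (B). A clique of $H$ containing an edge of $H_j[V_j]$ has at most $K_j+1$ vertices, so that edge has level at most $K_j$ in $\mathcal V$. Hence,

$$w(G_{K_j}(\mathcal V))\ge\frac{W_j}{2N},\qquad j=1,\dots,m.$$

Finally, given $K\le L$, take the largest $j$ with $k_j\le K$. Then $W(K)\le257W_j$ and $\lambda K\ge K_j$, so

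$$\frac{W(K)}{w(G_{\lambda K}(\mathcal V))}\le514N=514\cdot512\,m.$$

The proposition now follows from (6). □

Propositions 2 and 3 determine the price of nesting up to a factor depending only on $\kappa$. For every fixed $\kappa>1$,

$$P_\kappa(d,L,\lambda)=\Theta\left(1+\frac{\log L}{\log(2\lambda)}\right),$$

uniformly in $d$, $1\le L\le d-1$ and $\lambda\ge1$. When all levels are considered and $\lambda=1$, the price is of order $\log d$. To keep it bounded, $\lambda$ must grow as a positive power of $L$.

The upper bound uses the Gaussian assumption only through (1). It extends to any distribution whose gains are within constant factors of the weights of the graphs, for some weight function. The construction starts from optimal vines at fixed levels, and we do not claim that it can be carried out efficiently.

## 5. Examples

### *5.1. The greedy algorithm*

Consider the algorithm of Dißmann et al. (2013), applied to the true distribution. Its first tree is a maximum spanning tree for the absolute values of Kendall's tau. For a Gaussian copula, these are strictly increasing in $\rho_{uv}^2$, so the same tree is maximal for $w(uv)=\rho_{uv}^2$. The following elementary bounds use no other property of the algorithm.

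**Proposition 4.** *Fix $L\ge1$, $\lambda\ge1$ and $\kappa>1$. The greedy vine has loss at most $\kappa^3L$ for every $R\in\mathcal R_\kappa$. For every $c<L$ and all sufficiently large $d$, there is an $R\in\mathcal R_\kappa$ for which its loss exceeds $c$.*

*Proof.* The first tree has weight $W(1)$, so the upper bound follows from (1) and (5).

For the lower bound, let $s=\lambda L+1$ and $\eta\in(0,1)$. Give weight 1 to the pairs $\{v,v+1\}$, weight $1-\eta$ to the pairs $\{v,v+ks\}$ with $1\le k\le L$, and weight 0 to all others. The unique maximum spanning tree is the path $1,\dots,d$, so the algorithm returns the D-vine along this path. Its weight at level $\lambda L$ is $d-1$.

The D-vine that lists the residue classes modulo $s$ one after another, each in increasing order, shows that $W(L)\ge(1-\eta)L(d-sL)$. The resulting bound on the ratio tends to $(1-\eta)L$ as $d\to\infty$. It remains to take $\eta$ small and to convert the weights into small correlations, as in Lemma 1. □

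In particular, extra trees do not improve the worst-case order of the greedy algorithm, whereas they do improve that of the best vine.

### *5.2. Five strongly dependent variables*

Without the restriction on the eigenvalues, three levels suffice to make the price infinite.

**Proposition 5.** *For every $\Lambda>1$, there is a non-singular five-dimensional Gaussian distribution for which $\ell_{3,1}(\mathcal V)>\Lambda$ for every R-vine $\mathcal V$.*

*Proof.* Let $Z_1,\dots,Z_5$ be independent standard normal variables, and put

$$\begin{aligned}X_1&=Z_1,\qquad X_2=X_1+\varepsilon_1Z_2,\qquad X_3=Z_3,\\X_4&=X_2+X_3+\varepsilon_2Z_4,\qquad X_5=X_1+2X_3+X_4+\varepsilon_3Z_5.\end{aligned}$$

Let $A_1=\{1,2\}$, $A_2=\{2,3,4\}$ and $A_3=\{1,3,4,5\}$. If $\varepsilon_i>0$ for $i<K$ and $\varepsilon_i=0$ for $i\ge K$, then $A_K$ is the only linearly dependent set of $K+1$ variables:

- For $K=1$, the variables are $Z_1$, $Z_1$, $Z_3$, $Z_1+Z_3$ and $2Z_1+3Z_3$.
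- For $K=2$, the linear relations have coefficients $(-y,-x,-x-2y,x-y,y)$. A non-zero relation has support $A_2$ if $y=0$, and involves at least four variables otherwise.
- For $K=3$, there is a single relation up to scaling, and its support is $A_3$.

Let $M(S)=-\frac12\log\det R_S$, which is a continuous function of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ with values in $[0,\infty]$. For each $K$, the inequality

$$M(A_K)>4\Lambda\max\{M(S):|S|=K+1,\ S\ne A_K\}\tag{7}$$

holds in a neighbourhood of every point described above. Starting from the origin, we may therefore choose first $\varepsilon_1$, then $\varepsilon_2$ and then $\varepsilon_3$, positive and so small that (7) holds for $K=1,2,3$ simultaneously.

The ordering of a $K$-tree may begin with any maximal clique $S$, which then contributes $M(S)$ to the gain. Each later vertex contributes at most the value of $M$ on the clique that it creates. There are at most four maximal cliques, so

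$$\max_SM(S)\le J_K(\mathcal V)\le4\max_SM(S),$$

where $S$ runs over the constraint sets of $T_K$. Since $A_K$ is a constraint set of some D-vine, $J_K^*\ge M(A_K)$. By (7), a vine with loss at most $\Lambda$ must have all of $A_1$, $A_2$ and $A_3$ as constraint sets.

These sets are then connected in $T_1$. Thus, $T_1$ contains the edge $\{1,2\}$, a path from 2 to 3 avoiding 1, and a path from 3 to 1 avoiding 2. The two paths connect 2 to 1 without using the edge between them, which is impossible in a tree. □

## 6. Conclusions

Selecting a vine before its truncation level has a cost that no choice of objective can remove. For Gaussian copulae with eigenvalues in a fixed interval $[1/\kappa,\kappa]$, the worst-case loss over the first $L$ levels is of order $\log L$ for the best vine, and of order $L$ for the greedy one in high dimensions. For unrestricted Gaussian copulae, it is unbounded in dimension five when no extra trees are allowed. The lower bounds carry over to every larger class of distributions, in particular to the simplified vines with arbitrary pair-copulae used for BN structure learning.

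These are worst-case statements, and they do not imply a large loss on any particular data set. They show that a constant-factor guarantee at every level requires a procedure that can revise its first trees when the truncation level changes.

The constants in Propositions 2 and 3 have not been optimised, and we do not know whether the coefficient $1/4$ in Proposition 1 is sharp as $\kappa\to1$. The price for general distributions when extra trees are allowed also remains open.

## References

Aas, K., Czado, C., Frigessi, A., Bakken, H., 2009. Pair-copula constructions of multiple dependence. Insurance: Mathematics and Economics 44, 182–198.

Bedford, T., Cooke, R., 2002. Vines – a new graphical model for dependent random variables. Annals of Statistics 30, 1031–1068.

Beineke, L. W., Pippert, R. E., 1969. The number of labeled k-dimensional trees. Journal of Combinatorial Theory 6, 200–205.

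Bernstein, A., Disser, Y., Groß, M., 2018. General bounds for incremental maximization. arXiv:1705.10253.

Brechmann, E. C., Czado, C., Aas, K., 2012. Truncated regular vines in high dimensions with application to financial data. Canadian Journal of Statistics 40, 68–85.

Brechmann, E. C., Joe, H., 2015. Truncation of vine copulas using fit indices. Journal of Multivariate Analysis 138, 19–33.

Chow, C. K., Liu, C. N., 1968. Approximating discrete probability distributions with dependence trees. IEEE Transactions on Information Theory 14, 462–467.

Deshpande, A., Garofalakis, M., Jordan, M. I., 2001. Efficient stepwise selection in decomposable models. In: Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence, pp. 128–135.

Dißmann, J., Brechmann, E. C., Czado, C., Kurowicka, D., 2013. Selecting and estimating regular vine copulae and application to financial returns. Computational Statistics and Data Analysis 59, 52–69.

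Erdős, P., Lovász, L., 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In: Infinite and Finite Sets, Vol. II. North-Holland, pp. 609–627.

Hobæk Haff, I., Aas, K., Frigessi, A., Lacal, V., 2016. Structure learning in Bayesian Networks using regular vines. Computational Statistics and Data Analysis 101, 186–208.

Kurowicka, D., 2011. Optimal truncation of vines. In: Kurowicka, D., Joe, H. (Eds.), Dependence Modeling: Vine Copula Handbook. World Scientific.

Rosenfeld, M., 2020. Another approach to non-repetitive colorings of graphs of bounded degree. Electronic Journal of Combinatorics 27, P3.43.

Srebro, N., 2003. Maximum likelihood bounded tree-width Markov networks. Artificial Intelligence 143, 123–138.

Tran, H. M., Tran, T. N., Tsujie, S., 2024. Vines and MAT-labeled graphs. Forum of Mathematics, Sigma 12. Numbering as in arXiv:2311.17793.

Wanless, I. M., Wood, D. R., 2022. A general framework for hypergraph coloring. SIAM Journal on Discrete Mathematics 36, 1663–1677.

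Zhu, K., Kurowicka, D., 2022. Regular vines with strongly chordal pattern of (conditional) independence. Computational Statistics and Data Analysis 172, 107461.
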